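# Optimal First Order Algorithms Beyond Rank One: Exact Error and the Price of an Unknown Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a signal $\theta\in\mathbb R^{n\times k}$ with i.i.d. sub-Gaussian rows from row-wise side information and the matrix $X=\theta\theta^{\mathsf T}/n+W$, where $W$ is Gaussian noise. The cost of an algorithm is its number $t$ of matrix-vector products, and $k,t$ are fixed as $n\to\infty$. For $k=1$, Montanari and Wu [MW22] proved that one algorithm, Bayes approximate message passing (AMP), is optimal among first order methods for every $t$.

We show that this conclusion does not extend beyond rank one, and we determine what replaces it. For every $k$ and $t$, the optimal error of arbitrary adaptive algorithms is the value of a deterministic control problem on $k\times k$ matrices. Bayes AMP can need asymptotically $k$ times the optimal number of products. For some priors no single algorithm is optimal for all budgets. The least factor by which the budget must be inflated, in the worst case over priors, is exactly $2$ in rank two and tends to $4$ as the rank grows.

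## 1 Introduction

We study the spiked matrix model

$$X=\frac1n\theta\theta^{\mathsf T}+W,\qquad \theta\in\mathbb R^{n\times k},\tag{1}$$

with Gaussian noise $W$, i.i.d. sub-Gaussian rows $\theta_i$, and side information about each row. A general first order method (GFOM) alternates between multiplying a vector by $X$ and applying nonlinear functions to the vectors computed so far.

For $k=1$, Montanari and Wu [MW22], building on Celentano, Montanari and Wu [CMW20], showed that Bayes AMP has the least asymptotic error among GFOMs with $t$ products. In particular, the optimal algorithm does not need to know $t$. Higher rank is treated in [CMW20], for a rectangular model, but there an iteration multiplies a block of $k$ vectors and is counted once. Counted in single products, that result determines the complexity only up to a factor $k$. This leaves the question:

> *In rank $k$, what is the least error achievable with $t$ products, and does one algorithm achieve it for all $t$?*

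We obtain the following answers. The limit $n\to\infty$ is always taken first.

- **The optimal error** (Theorem 1). Bayes AMP follows a matrix recursion $Q\mapsto\Psi(Q)$. A single product can add to $Q$ any positive semidefinite matrix of rank at most one that keeps it below $\Psi(Q)$. No measurable adaptive algorithm does better.
- **The loss of Bayes AMP** (Propositions 2.1 and 2.2). For i.i.d. spikes above the spectral threshold and with weak side information, finding all $k$ spikes costs asymptotically as much as finding one, unless the prior is Gaussian. For bounded rotationally invariant priors near an isolated algorithmic threshold, the optimal saving is an explicit factor below $2$.
- **The price of an unknown budget** (Theorem 2). One algorithm can match the optimal $t$-product error within $\min(k,4)\,t$ products, for all $t$. The factor $2$ cannot be improved in rank two, and the factor $4$ cannot be improved uniformly in the rank.

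The proof of Theorem 1 has three steps.

$(I)$ *Orthogonalization.* With orthonormal queries, each product reveals one linear combination of the columns of $\theta$ in fresh noise.

$(II)$ *Freezing the overlaps.* A change of measure replaces the adaptive coefficients of these combinations by constants. Cauchy–Schwarz then constrains the constants.

$(III)$ *Realization.* Every sequence that satisfies the constraints is followed by an orthogonal AMP algorithm.

The combination of orthogonalization and Cauchy–Schwarz comes from [MW22]. Step $(I)$ is the conditioning argument of [Bol14, BM11], in the form used for adaptive queries by Simchowitz, El Alaoui and Recht [SER18].

The closest lower bound is also in [SER18]: without side information, $k$ uniformly random spikes of equal strength require order $k\log n$ products. Our determinant argument for Gaussian priors is in the spirit of that work. Meyer, Musco and Musco [MMM24] showed that single-vector Krylov methods can beat block methods by exploiting gaps between eigenvalues. The spikes in Proposition 2.1 have equal strength, and the saving comes from non-Gaussianity instead. Low-degree optimality results such as [FJSW26] concern the limiting error of AMP and do not count products. The constants $2$ and $4$ are those of ski rental [KMRS88] and online bidding [CKNY08]. Our contribution there is to embed these problems in model (1).

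Section 2 presents two examples. Section 3 states the general result, which is proved in Section 4. Section 5 treats unknown budgets. The appendices contain the proofs for the examples.

## 2 Two examples: benchmarking Bayes AMP

In this section the rows of $\theta$ are copies of $\Theta\in\mathbb R^k$, and the side information is $U=\sqrt\varepsilon\,\Theta+G'$. Here and below $G,G'\sim\mathsf N(0,I_k)$ are independent of everything else. Put

$$f(p)=\mathbb E\big\{\mathbb E[\Theta_1\mid\sqrt p\,\Theta+G]^2\big\},\qquad p_0=0,\quad p_{j+1}=f(p_j+\varepsilon).$$

In both examples, Bayes AMP has error $\mathbb E|\Theta|^2-kp_{j+1}$ after $j$ iterations, which use $kj$ products. Let $T_{\rm AMP}(D)$ be the number of products it needs to reach error $D$. Let $T_{\rm opt}(D)$ be the least $t$ for which the optimal error $\mathsf E_t$, defined in Section 3.1, is at most $D$.

### 2.1 Independent spikes of equal strength

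Let the coordinates of $\Theta$ be i.i.d. from a centered sub-Gaussian law $\pi$ of variance $\lambda>1$. Let $q_*$ be the smallest positive fixed point of $f$, and let $D_*=k(\lambda-q_*)$ be the corresponding error.

**Proposition 2.1.** *Fix $D\in(D_*,D_*+q_*)$ and let $L_\varepsilon=\log(1/\varepsilon)/(2\log\lambda)$. As $\varepsilon\to0$,*

$$T_{\rm AMP}(D)=kL_\varepsilon+O(1),\qquad T_{\rm opt}(D)=\begin{cases}L_\varepsilon+O(1)&\text{if $\pi$ is not Gaussian,}\\ kL_\varepsilon+O(1)&\text{if $\pi$ is Gaussian.}\end{cases}$$

*The $O(1)$ terms depend on $\pi,k,D$.*

The faster algorithm amplifies one mixture of the spikes and then separates them with a nonlinearity.

### 2.2 Near an algorithmic threshold

Now let $k\ge2$, and let $\Theta$ be bounded with a rotationally invariant law. We call $\varepsilon_c>0$ an *isolated threshold* if there are $0<q_c<q_1$ such that $f(q+\varepsilon_c)\ge q$ on $[0,q_1]$, with equality exactly at $q_c$. Bayes AMP then stalls at $q_c$ when $\varepsilon=\varepsilon_c$, and passes it slowly when $\varepsilon$ is slightly larger. Remark B.1 gives sparse priors with this property.

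**Proposition 2.2.** *Let $\varepsilon_c$ be an isolated threshold, $D=\mathbb E|\Theta|^2-kq_1$, and $C=\operatorname{Cov}(\Theta\mid\sqrt{q_c+\varepsilon_c}\,\Theta+G)$. As $\varepsilon\downarrow\varepsilon_c$, we have $T_{\rm AMP}(D)\to\infty$ and*

$$\frac{T_{\rm opt}(D)}{T_{\rm AMP}(D)}\longrightarrow\kappa:=\frac{1+\mathbb E[C_{11}^2]}{2}\in\Big(\frac12,1\Big).$$

Here the optimum is attained by updating the $k$ directions cyclically. Serial schedules are known to accelerate message passing in coding [SLG07]. The proposition shows that, in this model, no adaptive algorithm is faster to leading order.

## 3 Symmetric rank-$k$ matrix estimation

Let $\mu$ be a fixed, known law of $(\Theta,U)\in\mathbb R^k\times\mathbb R^m$, with $|\Theta|$ sub-Gaussian. The rows $(\theta_i,u_i)_{i\le n}$ are i.i.d. from $\mu$. The noise $W$ is an independent GOE matrix: $W_{ij}\sim\mathsf N(0,1/n)$ for $i<j$ and $W_{ii}\sim\mathsf N(0,2/n)$, independently. We observe $u$ and access the matrix (1) through products. We do not treat non-Gaussian noise.

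### 3.1 General first order methods

For each $n$, a *method* chooses queries $x_1,x_2,\ldots\in\mathbb R^n$ and estimates $\hat\theta^0,\hat\theta^1,\ldots\in\mathbb R^{n\times k}$. Both $x_{s+1}$ and $\hat\theta^s$ are measurable functions of $u$, an independent seed $\zeta$, and $Xx_1,\ldots,Xx_s$. This class contains all GFOMs.

A method is a *separable Lipschitz GFOM* if $\zeta$ consists of finitely many standard Gaussian vectors, and each of these functions applies an $n$-independent Lipschitz map row by row.

Write $\mathrm{Err}_s=\|\hat\theta^s-\theta\|_F^2/n$. The optimal error $\mathsf E_t$ is the infimum of all $D$ such that some method has $\mathbb P(\mathrm{Err}_t\le D)\to1$.

### 3.2 Main result for rank-$k$ matrix estimation

For a $k\times k$ matrix $Q\succeq0$, let $\hat\Theta=\mathbb E[\Theta\mid U,\,Q^{1/2}\Theta+G]$ and define

$$\Psi(Q)=\mathbb E[\hat\Theta\hat\Theta^{\mathsf T}],\qquad \mathsf{mmse}(Q)=\mathbb E|\Theta|^2-\operatorname{tr}\Psi(Q).$$

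Given $\alpha_1,\ldots,\alpha_t\in\mathbb R^k$ and independent $G_s\sim\mathsf N(0,1)$, put

$$Q_s=\sum_{r\le s}\alpha_r\alpha_r^{\mathsf T},\qquad Y_s=\langle\alpha_s,\Theta\rangle+G_s,\qquad\hat\Theta_s=\mathbb E[\Theta\mid U,Y_{\le s}].$$

The statistic $\sum_{r\le s}\alpha_rY_r$ is sufficient and has conditional law $\mathsf N(Q_s\Theta,Q_s)$. Hence $\mathbb E[\hat\Theta_s\hat\Theta_s^{\mathsf T}]=\Psi(Q_s)$. Appending observations shows that $\Psi$ is monotone for the order $\preceq$. It is also continuous: the law of $(\Theta,U,Q^{1/2}\Theta+G)$ is continuous in total variation, and the estimand can be truncated in $L^2$.

We call $(\alpha_s)_{s\le t}$, or $(Q_s)_{s\le t}$, an *admissible path* if

$$Q_s\preceq\Psi(Q_{s-1})\qquad\text{for }1\le s\le t,\qquad Q_0=0.\tag{2}$$

The admissible paths of length $t$ form a compact set.

**Theorem 1.** *Fix $\mu$, $t$ and $\eta>0$.*

*(a) There are $c,n_0>0$ such that the following holds for every method and every $n\ge n_0$. With probability at least $1-e^{-cn}$, some admissible path, which may depend on the outcome, satisfies $\mathrm{Err}_s\ge\mathsf{mmse}(Q_s)-\eta$ for all $s\le t$.*

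*(b) For every admissible path, some separable Lipschitz GFOM satisfies $\mathrm{Err}_s\le\mathsf{mmse}(Q_s)+\eta$ for all $s\le t$, with probability tending to one.*

*Consequently,*

$$\mathsf E_t=\min\big\{\mathsf{mmse}(Q_t):\ (Q_s)_{s\le t}\text{ admissible}\big\}.$$

**Remark 3.1.** By monotonicity, every admissible path has $Q_t\preceq\Psi^t(0)$, where $\Psi^t$ is the $t$-th iterate, and $Q_t\preceq\Psi(Q_t)$. Writing $\Psi(Q_t)-Q_t$ as a sum of $k$ terms $\alpha\alpha^{\mathsf T}$ extends the path to $\Psi(Q_t)$ in $k$ steps. We call this a *block step*. The state evolution of Bayes AMP is the path made of block steps. Thus

$$\mathsf E_{kt}\le\mathsf{mmse}(\Psi^t(0))\le\mathsf E_t.\tag{3}$$

For $k=1$ this is the optimal error of [MW22, Theorem 1]. For general $k$ it shows that the factor $k$ lost in Proposition 2.1 is the largest possible.

## 4 Proof of Theorem 1

Take $n>t$. We apply Gram–Schmidt to the queries, choosing a new direction measurably whenever a query is linearly dependent on earlier ones. This gives orthonormal queries $v_1,\ldots,v_t$ whose products determine the original ones. Let $P_s=I-\sum_{r\le s}v_rv_r^{\mathsf T}$.

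### 4.1 Any method can be simulated from observations in fresh noise

**Lemma 4.1.** *Let $g_s\sim\mathsf N(0,I_n)$ and $\xi_s\sim\mathsf N(0,1)$ be independent of each other and of $(\theta,u,\zeta)$. Put*

$$\hat\alpha_s=\theta^{\mathsf T}v_s/\sqrt n,\qquad y_s=\theta\hat\alpha_s+g_s.$$

*The joint law of $(\theta,u,\zeta)$ and the products is unchanged if the products are generated by*

$$\sqrt n\,Xv_s=P_{s-1}y_s+\xi_sv_s+\sum_{r<s}\langle y_r,v_s\rangle v_r.\tag{4}$$

*Proof.* Condition on $(\theta,u,\zeta)$ and the first $s-1$ products. By induction, $P_{s-1}WP_{s-1}$ is distributed as the compression of an independent GOE matrix. Take an orthonormal basis of the range of $P_{s-1}$ that starts with $v_s$. In this basis the first column is independent of the remaining block, which continues the induction. It also gives

$$\sqrt nP_{s-1}Wv_s\sim\mathsf N(0,P_{s-1}+v_sv_s^{\mathsf T}),$$

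which accounts for the first two terms of (4). The last term is forced by symmetry, since $\sqrt n\langle v_r,Xv_s\rangle=\sqrt n\langle Xv_r,v_s\rangle=\langle y_r,v_s\rangle$ for $r<s$. $\square$

Let $\mathbb P$ be the law of $(\theta,u,\zeta,\xi,y_{\le t})$ in this representation. Both $v_{s+1}$ and $\hat\theta^s$ are measurable with respect to $\mathcal F_s=\sigma(u,\zeta,\xi,y_{\le s})$.

### 4.2 No method beats the admissible paths

For a deterministic $\alpha=(\alpha_s)_{s\le t}$, let $\mathbb P_\alpha$ be the law under which $y_s=\theta\alpha_s+g_s$ instead. We regard $v_s$, $\hat\alpha_s$ and $\mathrm{Err}_s$ as the same functions of $(\theta,u,\zeta,\xi,y_{\le t})$ under both laws. Under $\mathbb P_\alpha$, the matrix $m_s=\mathbb E_\alpha[\theta\mid\mathcal F_s]$ has i.i.d. rows distributed as $\hat\Theta_s$.

Call an event *negligible* if its probability is at most $e^{-cn}$ for $n\ge n_0$, where $c,n_0>0$ do not depend on the method.

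**Lemma 4.2.** *Fix $\alpha$, $s$ and $\delta>0$. Let $\Delta\in\mathbb R^{n\times k}$ be $\mathcal F_s$-measurable with $\|\Delta\|_F\le1$. Outside a $\mathbb P_\alpha$-negligible event,*

$$\Big\|\frac{m_s^{\mathsf T}m_s}n-\Psi(Q_s)\Big\|\le\delta,\qquad\Big|\frac{\|\theta-m_s\|_F^2}n-\mathsf{mmse}(Q_s)\Big|\le\delta,\qquad|\langle\Delta,\theta-m_s\rangle|\le\delta\sqrt n.$$

*Proof.* By Jensen's inequality, $|\hat\Theta_s|$ is sub-Gaussian. Bernstein's inequality gives the first two bounds.

For the third, split $\theta_i=\theta_i'+\theta_i''$ with $\theta_i'=\theta_i\mathbf 1\{|\theta_i|\le B\}$, where $B$ is so large that $\mathbb E|\theta_i''|^2\le\delta^2/8$. Bernstein's inequality gives $\|\theta''-\mathbb E_\alpha[\theta''\mid\mathcal F_s]\|_F\le\delta\sqrt n/2$ outside a negligible event. Given $\mathcal F_s$, the rows $\theta_i'$ are independent and bounded, and $\Delta$ is fixed. By Hoeffding's inequality, the event $|\langle\Delta,\theta'-\mathbb E_\alpha[\theta'\mid\mathcal F_s]\rangle|>\delta\sqrt n/2$ is negligible as well. $\square$

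*Proof of Theorem 1(a).* Let $\mathcal B$ be the event that no admissible path has the stated property. Let $\mathcal N(\alpha,\varrho)$ be the event $\max_s|\hat\alpha_s-\alpha_s|<\varrho$. We first show that every $\alpha$ has a radius $\varrho>0$ for which $\mathcal B\cap\mathcal N(\alpha,\varrho)$ is $\mathbb P_\alpha$-negligible.

Suppose $\alpha$ is admissible. Let $\Delta$ be $\hat\theta^s-m_s$ normalized, or zero if this matrix vanishes. Completing the square gives

$$\|\hat\theta^s-\theta\|_F^2\ge\|\theta-m_s\|_F^2-\langle\Delta,\theta-m_s\rangle^2.$$

By Lemma 4.2, $\mathcal B$ itself is $\mathbb P_\alpha$-negligible.

Suppose $\alpha$ is not admissible. Then $w^{\mathsf T}Q_sw>w^{\mathsf T}\Psi(Q_{s-1})w$ for some $s$ and some unit vector $w$. The vector

$$v=(w^{\mathsf T}Q_sw)^{-1/2}\sum_{r\le s}\langle w,\alpha_r\rangle v_r$$

has norm one and is $\mathcal F_{s-1}$-measurable. On $\mathcal N(\alpha,\varrho)$,

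$$\langle v,\theta w\rangle/\sqrt n\ge(w^{\mathsf T}Q_sw)^{1/2}-\varrho\sqrt t.$$

Apply Lemma 4.2 at time $s-1$ with $\Delta=vw^{\mathsf T}$, followed by Cauchy–Schwarz. Outside a negligible event,

$$\langle v,\theta w\rangle/\sqrt n\le(w^{\mathsf T}\Psi(Q_{s-1})w+\delta)^{1/2}+\delta.$$

These bounds are incompatible for small $\varrho$ and $\delta$, which proves the claim.

We now change measure. For a large constant $K$, the event

$$\mathcal E=\big\{\|\theta\|_F\le K\sqrt n,\ \ \|y_s-\theta\hat\alpha_s\|\le2\sqrt n\text{ for all }s\le t\big\}$$

has $\mathbb P$-negligible complement, and it implies $|\hat\alpha_s|\le K$. On $\mathcal E\cap\mathcal N(\alpha,\varrho)$ with $\varrho\le1$,

$$\frac{d\mathbb P}{d\mathbb P_\alpha}=\exp\Big\{\frac12\sum_{s\le t}\big(\|y_s-\theta\alpha_s\|^2-\|y_s-\theta\hat\alpha_s\|^2\big)\Big\}\le e^{t(2K+K^2)\varrho n}.$$

Decreasing $\varrho$ preserves the bound $e^{-c(\alpha)n}$ obtained above. Hence we can choose $\varrho(\alpha)>0$ so that $\mathcal B\cap\mathcal E\cap\mathcal N(\alpha,\varrho(\alpha))$ is $\mathbb P$-negligible. Finitely many of these neighborhoods cover the compact set $\{\max_s|\alpha_s|\le K\}$. Therefore $\mathcal B$ is $\mathbb P$-negligible. $\square$

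### 4.3 Any admissible path can be followed by an orthogonal AMP algorithm

Let $Z=(Z_1,\ldots,Z_t)$ be standard Gaussian and independent of $(\Theta,U,G_{\le t})$.

**Lemma 4.3.** *For every admissible path there are orthonormal $\Phi_1,\ldots,\Phi_t\in L^2$ such that $\Phi_s$ is a function of $(U,Z_{\le s},Y_{<s})$ and $\mathbb E[\Theta\Phi_s]=\alpha_s$.*

*Proof.* Given $\Phi_1,\ldots,\Phi_{s-1}$, put $R=\hat\Theta_{s-1}-\sum_{r<s}\alpha_r\Phi_r$ and $S=\Psi(Q_{s-1})-Q_{s-1}$. Since $\mathbb E[\hat\Theta_{s-1}\Phi_r]=\alpha_r$ for $r<s$, we have

$$\mathbb E[R\Phi_r]=0,\qquad\mathbb E[RR^{\mathsf T}]=\mathbb E[\Theta R^{\mathsf T}]=S.$$

Condition (2) reads $\alpha_s\alpha_s^{\mathsf T}\preceq S$. Thus $\alpha_s=Sw$ for some $w$ with $w^{\mathsf T}Sw\le1$. Take $\Phi_s=\langle w,R\rangle+(1-w^{\mathsf T}Sw)^{1/2}Z_s$. $\square$

*Proof of Theorem 1(b).* We first pass to Lipschitz functions. We construct bounded Lipschitz maps $\varphi_s^j$ such that the recursively defined variables

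$$\Phi_s^j=\varphi_s^j(U,Z,Y^j_{<s}),\qquad\alpha_s^j=\mathbb E[\Theta\Phi_s^j],\qquad Y_s^j=\langle\alpha_s^j,\Theta\rangle+G_s$$

have $(\Phi_s^j)_{s\le t}$ orthonormal and $\Phi_s^j\to\Phi_s$ in $L^2$ as $j\to\infty$.

Suppose this is done for indices below $s$. Then $Y^j_{<s}\to Y_{<s}$ in $L^2$. Bounded Lipschitz functions are dense in $L^2$, so a diagonal choice gives such functions of $(U,Z,Y^j_{<s})$ converging to $\Phi_s$. A Gram–Schmidt step against $\Phi^j_{<s}$ changes them by $o(1)$ and defines $\varphi^j_s$. In the same way we obtain Lipschitz maps with $\psi_s^j(U,Y^j_{\le s})\to\hat\Theta_s$ in $L^2$.

Fix $j$ so large that these estimators have risk below $\mathsf{mmse}(Q_s)+\eta/2$ for all $s\le t$, and drop $j$ from the notation. Let the rows of $\zeta$ be copies of $Z$, and run

$$x_s=\varphi_s(u,\zeta,z_{<s}),\qquad z_s=Xx_s-\sum_{r<s}b_{sr}x_r,\qquad\hat\theta^s=\psi_s(u,z_{\le s}),$$

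where $b_{sr}=\mathbb E[G_r\Phi_s]$. In the representation of Lemma 4.1, we claim that, in Euclidean norm,

$$x_s=\sqrt n\,v_s+o_P(\sqrt n),\qquad z_s=\theta\alpha_s+g_s+o_P(\sqrt n).\tag{5}$$

Assume (5) for indices below $s$. The Lipschitz property and the law of large numbers give, in probability,

$$\langle x_r,x_s\rangle/n\to\mathbf 1_{r=s}\ \ (r\le s),\qquad\theta^{\mathsf T}x_s/n\to\alpha_s,\qquad\langle g_r,x_s\rangle/n\to b_{sr}\ \ (r<s).$$

This proves the first half of (5), and also $\hat\alpha_s\to\alpha_s$. When we expand $P_{s-1}$ in (4), the terms $\sqrt n\langle\hat\alpha_r,\hat\alpha_s\rangle$ cancel, leaving

$$\sqrt n\,Xv_s=y_s+\xi_sv_s+\sum_{r<s}\big(\langle g_r,v_s\rangle-\langle g_s,v_r\rangle\big)v_r.$$

Here $\xi_s$ and $\langle g_s,v_r\rangle$ are standard Gaussian, while $\langle g_r,v_s\rangle v_r=b_{sr}x_r+o_P(\sqrt n)$. Moreover $x_s\in\operatorname{span}(v_{\le s})$ and $\|Xv_r\|=O_P(1)$, so $Xx_s=\sqrt nXv_s+o_P(\sqrt n)$. This proves the second half of (5).

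By (5) and the law of large numbers, $\mathrm{Err}_s$ converges in probability to the risk of $\psi_s$. $\square$

## 5 Estimation with an unknown budget

### 5.1 Main result for unknown budgets

A method has *overhead* $\rho\ge1$ if, for every fixed $t\ge1$ and $\eta>0$,

$$\mathbb P\big(\mathrm{Err}_{\lfloor\rho t\rfloor}\le\mathsf E_t+\eta\big)\to1.$$

The method knows $\mu$ but not $t$. Let $\rho(\mu)$ be the infimum of the achievable overheads, and let $\rho_k$ be its supremum over all laws $\mu$ of Section 3 with $\Theta\in\mathbb R^k$.

**Theorem 2.** *The sequence $\rho_k$ is nondecreasing and satisfies $\rho_k\le\min(k,4)$. Moreover,*

$$\rho_1=1,\qquad\rho_2=2,\qquad\lim_{k\to\infty}\rho_k=4.$$

*The lower bounds hold already for finitely supported $\mu$.*

### 5.2 Priors for which one product advances only one spike

Section 2 shows that a product can help several spikes at once. We construct priors that prevent this. Each coordinate $a\le k$ will be a *track* with $n_a$ stages, and $h_a(j)$ will rank the value of reaching stage $j$.

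**Lemma 5.1.** *For $a\le k$, let $n_a\ge1$ and let $h_a:\{0,\ldots,n_a\}\to\mathbb Z_{\ge0}$ be strictly increasing. There is a finitely supported $\mu$ for which every admissible path has counters $j_a(s)\in\{0,\ldots,n_a\}$, nondecreasing in $s$, such that:*

*(i) $\sum_aj_a(s)\le s$;*

*(ii) if $1\le t\le n_a$ and $\mathsf{mmse}(Q_s)\le\mathsf E_t$, then $\max_bh_b(j_b(s))\ge h_a(t)$.*

*Proof.* We may use a finite measure of any total mass $\sigma^{-2}$. Indeed, multiplying masses by $\sigma^2$ and $\Theta$ by $\sigma^{-1/2}$ replaces $\Psi(Q)$ by $\sigma\Psi(Q/\sigma)$. This only rescales the admissible paths and $\operatorname{tr}\Psi$.

*Construction.* Put $N=\sum_an_a$, $M=100N^2$, $\eta=1/M$ and $\ell_{a,j}=M^{h_a(j)}$. The side information $U$ is a pair $(a,j)$ with $0\le j\le n_a$. Given this pair, $\Theta=Ve_a$ for a scalar $V$ defined as follows.

- The pair $(a,0)$ has mass $\ell_{a,0}$, and $V=1$.
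- For $j\ge1$, let $\tau=(1-2\eta)\ell_{a,j-1}$ and $x^2=2\log(1/\omega)/\tau$. The pair $(a,j)$ has mass $(\ell_{a,j}-\ell_{a,j-1})/(\omega x^2)$, and $V/x$ is Bernoulli$(\omega)$.

Since $U$ reveals $a$, we have $\Psi(Q)=\operatorname{diag}(f_a(Q_{aa}))_{a\le k}$ for nondecreasing functions $f_a$.

For $j\ge1$, the pair $(a,j)$ contributes to $f_a(q)$ the amount

$$(\ell_{a,j}-\ell_{a,j-1})\;\mathbb E\big[\mathbb P(V=x\mid\sqrt q\,V+G_1)\,\big|\,V=x\big].$$

Given $V=x$, the posterior log-odds equal $(q/\tau-1)\log(1/\omega)+O_P(\sqrt{\log(1/\omega)})$. As $\omega\to0$, the expectation therefore tends to $1$ for $q>\tau$ and to $0$ for $q<\tau$. Thus $\ell_{a,0}\le f_a\le\ell_{a,n_a}$, and for small enough $\omega$,

$$\begin{aligned}f_a(q)&\ge(1-\eta)\ell_{a,j}&&\text{if }j\ge1\text{ and }q\ge(1-\eta)\ell_{a,j-1},\\ f_a(q)&\le(1+\eta)\ell_{a,j}&&\text{if }q\le(1-3\eta)\ell_{a,j}.\end{aligned}\tag{6}$$

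Let $j_a(s)$ be the number of indices $0\le j<n_a$ with $(Q_s)_{aa}>(1-3\eta)\ell_{a,j}$.

*Proof of (ii).* By (6), the path $Q'_r=(1-\eta)\ell_{a,r-1}e_ae_a^{\mathsf T}$, $1\le r\le t$, is admissible and has $\operatorname{tr}\Psi(Q'_t)\ge(1-\eta)\ell_{a,t}$. Put $H=\max_bh_b(j_b(s))$. If $\mathsf{mmse}(Q_s)\le\mathsf E_t$, then

$$(1-\eta)M^{h_a(t)}\le\operatorname{tr}\Psi(Q_s)\le k(1+\eta)M^H.$$

Since $M\ge100k^2$, this forces $H\ge h_a(t)$.

*Proof of (i).* For each pair $(a,j)$ with $j<j_a(s)$, let $r\le s$ be the first time that $(Q_r)_{aa}>(1-3\eta)\ell_{a,j}$. Define

$$w_{a,j}=\ell_{a,j}^{-1/2}\big((\alpha_1)_a,\ldots,(\alpha_r)_a,0,\ldots,0\big)\in\mathbb R^s.$$

By (2) and (6), $1-3\eta<|w_{a,j}|^2\le1+\eta$. We show that these vectors are nearly orthogonal.

For two pairs $(a,j)$ and $(a,j')$ with $j<j'$, the inner product is nonnegative and at most $(1+\eta)(\ell_{a,j}/\ell_{a,j'})^{1/2}\le3\sqrt\eta$.

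Now take $(a,j)$ and $(b,j')$ with $a\ne b$ and first times $r\le r'$. The matrix $S=\Psi(Q_{r-1})-Q_r$ is positive semidefinite, and (6) gives

$$S_{aa}\le4\eta\,\ell_{a,j},\qquad S_{bb}\le(1+\eta)\ell_{b,j'}.$$

Since $\Psi$ is diagonal, $S_{ab}=-(Q_r)_{ab}$. Hence

$$|\langle w_{a,j},w_{b,j'}\rangle|=\frac{|S_{ab}|}{\sqrt{\ell_{a,j}\ell_{b,j'}}}\le2\sqrt{\eta(1+\eta)}\le3\sqrt\eta.$$

There are at most $N$ vectors and $3\sqrt\eta=0.3/N$, so their Gram matrix is strictly diagonally dominant. They are therefore linearly independent in $\mathbb R^s$, which proves (i). $\square$

### 5.3 Proof of Theorem 2

*Upper bounds.* In Theorem 1(b), let the tolerance decrease and the length increase slowly with $n$. This gives a method that attains the errors of any prescribed finite or infinite admissible path. By (3), block steps give overhead $k$.

For overhead $4$, run optimal methods for the budgets $1,2,4,\ldots$ in succession, and always report the output of the last completed run. The first run with budget at least $t$ ends before time $4t$.

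Padding $\Theta$ with a zero coordinate shows that $\rho_k$ is nondecreasing.

*Reduction to paths.* Let $\rho>\rho(\mu)$ and fix $T$. Apply Theorem 1(a) to a method with overhead at most $\rho$, let $\eta\to0$, and use compactness. Paths can be extended by zero steps, and $\mathsf{mmse}$ is nonincreasing along them. We obtain one admissible path with

$$\mathsf{mmse}(Q_{\lfloor\rho t\rfloor})\le\mathsf E_t\qquad\text{for all }1\le t\le T.\tag{7}$$

*Rank two.* Apply Lemma 5.1 with $n_1=n_2=T$ and

$$h_1(j)=T+j,\qquad h_2(j)=j\ \ (j<T),\qquad h_2(T)=2T+1.$$

By (7) and (ii), $j_2$ reaches $T$ at a first time $s_*\le\rho T$. Put $x=j_1(s_*-1)$ and $t=\min(x+1,T)$. By (i), $s_*\ge T+x\ge T+t-1$.

We claim that $s_*\le\rho t$. This is known if $t=T$. Otherwise $\max_bh_b(j_b(s))\le T+x<h_1(t)$ for all $s<s_*$, and the claim follows from (7) and (ii). Therefore

$$\rho\ge\frac{T+t-1}{t}\ge2-\frac1T.$$

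Since $T$ is arbitrary, $\rho_2=2$.

*Large rank.* Apply Lemma 5.1 with $n_a=a$, $h_a(j)=j$ for $j<a$, and $h_a(a)=k+a$. Call the resulting law $\mu_k$. Suppose that $\rho(\mu_k)<\rho<4$ for infinitely many $k$, and take $T=k$ in (7).

Call track $a$ *complete* when $j_a=a$. By (ii), for every $t\le k$ some track $a\ge t$ is complete at time $\lfloor\rho t\rfloor$. Set $x_0=0$. While $x_i<k$, let $x_{i+1}$ be the longest track complete at time $\lfloor\rho(x_i+1)\rfloor$. Then $x_{i+1}>x_i$, and (i) gives

$$\Sigma_{i+1}:=x_1+\cdots+x_{i+1}\le\rho(x_i+1).\tag{8}$$

We finish with the standard argument for online bidding [CKNY08]. Increasing integer sequences that satisfy (8) form a finitely branching tree. The tree is infinite because $k$ is unbounded, so it has an infinite branch. Fix $\rho'\in(\rho,4)$. Along this branch, $\Sigma_{i+1}\le\rho'(\Sigma_i-\Sigma_{i-1})$ for all large $i$. The ratios $R_i=\Sigma_{i+1}/\Sigma_i\ge1$ then satisfy

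$$R_i\le\rho'(1-1/R_{i-1})\le(\rho'/4)R_{i-1}.$$

Thus $R_i\to0$, a contradiction. Hence $\rho(\mu_k)\to4$. $\square$

We do not determine $\rho_k$ for individual values $k\ge3$.

## Appendix A: Proof of Proposition 2.1

Let $\Psi_0$ be the map $\Psi$ without side information. Then $\Psi(Q)=\Psi_0(Q+\varepsilon I)$ and $\Psi_0(qI)=f(q)I$. Comparison with the best linear estimator gives, for every unit vector $d$,

$$\Psi_0(q\,dd^{\mathsf T})\succeq f_{\rm lin}(q)\,dd^{\mathsf T},\qquad f(q)\ge f_{\rm lin}(q):=\frac{\lambda^2q}{1+\lambda q}.\tag{9}$$

We also use the expansion $f(q)=\lambda^2q+O(q^2)$ at zero, which holds for centered laws with all moments finite [GWSV11]. Since $f$ is bounded, it gives $f(q)\le\lambda^2q(1+Kq)$ for all $q\ge0$ and some $K$. Put $q_D=\lambda-D/k\in(0,q_*)$ and $A=\lambda^2/(\lambda^2-1)$.

### A.1 Bayes AMP

Let $r_0=0$ and $r_{j+1}=f_{\rm lin}(r_j+\varepsilon)$. This sequence increases and $r_j\le p_j$. Since $1/f_{\rm lin}(q)=1/(\lambda^2q)+1/\lambda$, we have

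$$1/r_j\le\lambda^{-2j}/\varepsilon+A/\lambda\qquad(j\ge1).$$

At $j_0=\lceil L_\varepsilon\rceil$ this gives $r_{j_0}\ge q_0:=(1+A/\lambda)^{-1}$. The iterates of $f$ from any positive point eventually exceed $q_D$. Hence Bayes AMP needs at most $L_\varepsilon+O(1)$ iterations.

Conversely, $x_j=p_j+A\varepsilon$ satisfies $x_{j+1}\le\lambda^2x_j(1+Kx_j)$. Thus $1/x_{j+1}\ge\lambda^{-2}(1/x_j-K)$, and

$$1/x_j\ge\lambda^{-2j}/(A\varepsilon)-K/(\lambda^2-1).$$

So $p_j\ge q_D$ requires $j\ge L_\varepsilon-O(1)$. This proves the formula for $T_{\rm AMP}$. By (3), it also gives $T_{\rm opt}\ge L_\varepsilon-O(1)$.

### A.2 Non-Gaussian priors

Take a unit vector $d$ with $d_1>\cdots>d_k>0$. We claim that $\Psi_0(q_0dd^{\mathsf T})$ is positive definite. The argument is of a kind used in characterizations of the normal law [KLR73].

Otherwise, $\mathbb E[\langle w,\Theta\rangle\mid Y]=0$ for some $w\ne0$, where $Y=\sqrt{q_0}\langle d,\Theta\rangle+G_1$. Multiply by $e^{zY}$ and take expectations. With $\Lambda$ the log-moment generating function of $\pi$, we get

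$$\sum_aw_a\Lambda'(z\sqrt{q_0}\,d_a)=0\qquad\text{for all real }z.$$

Hence $\sum_aw_ad_a^m=0$ whenever the cumulant of order $m+1$ is nonzero. By Marcinkiewicz's theorem [Mar39], a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian. Since $\pi$ has an entire characteristic function and is not Gaussian, infinitely many of its cumulants are nonzero. For large $m$, the first index with $w_a\ne0$ dominates the sum, which is a contradiction.

By (9), the path $Q_j=r_jdd^{\mathsf T}$, $j\le j_0$, is admissible. By the claim, one block step then reaches a matrix $Q\succeq cI$, with $c>0$ independent of $\varepsilon$. A bounded number of further block steps reaches error $D$. Thus $T_{\rm opt}\le L_\varepsilon+O(1)$.

### A.3 Gaussian priors

Here $\Psi_0(Q)=f_{\rm lin}(Q)\preceq\lambda^2Q$. Along an admissible path, $H_s=Q_s+A\varepsilon I$ therefore satisfies $H_{s+1}\preceq\lambda^2H_s$. The increment $H_{s+1}-H_s$ has rank at most one, so $\det H_{s+1}\le\lambda^2\det H_s$. Hence

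$$\det H_t\le\lambda^{2t}(A\varepsilon)^k.$$

All eigenvalues of $\Psi(Q_t)$ are at most the positive root of $p=f_{\rm lin}(p+\varepsilon)$, which is $q_*+o(1)$. Error $D$ requires $\operatorname{tr}\Psi(Q_t)\ge(k-1)q_*+\delta$, where $\delta=D_*+q_*-D>0$. For small $\varepsilon$ this forces $\lambda^2H_t\succeq\Psi(Q_t)\succeq(\delta/2)I$. Therefore $t\ge kL_\varepsilon-O(1)$, and Bayes AMP matches this bound. $\square$

## Appendix B: Proof of Proposition 2.2

### B.1 Linearization

For bounded $\Theta$, the map $\Psi_0$ is smooth on positive definite matrices. Its derivative at $Q$ is $E\mapsto\mathbb E[C_QEC_Q]$, where $C_Q$ is the posterior covariance [RPD18]. Rotational invariance gives $\Psi_0(OQO^{\mathsf T})=O\Psi_0(Q)O^{\mathsf T}$ for orthogonal $O$. In particular, $\Psi$ preserves diagonal matrices.

Let $\mathcal L(E)=\mathbb E[CEC]$. Tangency at $q_c$ gives $\mathcal L(I)=I$. By invariance, the self-adjoint map $\mathcal L$ is a scalar on traceless symmetric matrices. Thus

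$$\mathcal L(E)=(1-\beta)E+\beta\,\frac{\operatorname{tr}E}{k}\,I.$$

Taking $E=e_1e_1^{\mathsf T}$ gives $\beta=k\,\mathbb E[C_{12}^2]$ and $\beta(k-1)/k=1-\mathbb E[C_{11}^2]=2-2\kappa$.

We have $\beta>0$. Indeed, $C$ is the Hessian of the log-partition function of the posterior, which is radial and has bounded gradient. If $C_{12}$ vanished identically, this function would be quadratic and hence constant, contradicting $\mathcal L(I)=I$. Also $\mathbb E[C_{11}^2]>0$, since $C\not\equiv0$. Therefore $\kappa\in(1/2,1)$, and $\mathcal L(E)\succeq c\,(\operatorname{tr}E)I$ for all $E\succeq0$ and some $c>0$.

Put $g(q)=f(q+\varepsilon)-q$ and $J=\int_0^{q_1}dq/g(q)$. By tangency, $J\to\infty$ as $\varepsilon\downarrow\varepsilon_c$. Fix a small $r>0$ and take $0<\varepsilon-\varepsilon_c\le r^2$. Constants in $O(\cdot)$ do not depend on $r$ or $\varepsilon$. Those in $O_r(\cdot)$ may depend on $r$.

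For $|q-q_c|=O(r)$ we have $g=O(r^2)$ and $g'=O(r)$. In this range, a move $q\mapsto q+xg(q)$ with bounded $x\ge0$ covers an amount $x(1+O(r))$ of the integral $J$. The complement of $[q_c-r,q_c+r]$ contributes $O_r(1)$ to $J$ and takes $O_r(1)$ block steps to cross. Since $r$ is arbitrary, $T_{\rm AMP}=(1+o(1))kJ$.

### B.2 The cyclic schedule

Use block steps until $Q=x_0I$ with $x_0\ge q_c-r$ for the first time. Choose $\gamma$ by $k\kappa\gamma=1-\sqrt r$. Set $x_s=x_0$ for $s<0$, and $x_{s+1}=x_s+\gamma g(x_s)$ for $s\ge0$.

After $s$ further steps, $Q$ will be diagonal with entries $x_s,\ldots,x_{s-k+1}$, and the next step replaces the oldest entry by $x_{s+1}$. We check that this is admissible. Write $g=g(x_s)$. Then $x_{s-i}\ge x_s-i\gamma g(1+O(r))$ for $0\le i<k$. By monotonicity and Taylor expansion, the relevant diagonal entry of $\Psi(Q)$ is at least

$$x_s+g-\gamma g\Big[(1-\beta)(k-1)+\frac{\beta(k-1)}2\Big]-O(rg)=x_{s+1}+(1-k\kappa\gamma)g-O(rg).$$

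This exceeds $x_{s+1}$ for small $r$. The other entries satisfy (2) because $Q\preceq\Psi(Q)$.

Once all entries exceed $q_c+r$, we finish with block steps. Hence $T_{\rm opt}\le\kappa kJ(1+O(\sqrt r))+O_r(1)$.

### B.3 Optimality of the cyclic schedule

Consider any admissible path that reaches error $D$.

*The path comes close to $q_cI$.* Let $0\preceq Q\preceq q_cI$ and $E=q_cI-Q$. For a small fixed $\vartheta>0$, monotonicity and the lower bound on $\mathcal L$ give

$$\Psi(Q)\preceq\Psi(q_cI-\vartheta E)\preceq\big(q_c-c'\|E\|+O(r^2)\big)I$$

with $c'>0$. The largest eigenvalue of $Q_s$ must eventually exceed $q_c-r$. Let $s_0+1$ be the first time it does. By (2), $\|Q_{s_0}-q_cI\|\le K_0r$ for a constant $K_0\ge1$.

*The path then stays nearly scalar.* Suppose a point $Q$ of the path has $\|Q-q_cI\|\le2K_0r$. Write $Q=qI+E$ with $E$ traceless. Then

$$S:=\Psi(Q)-Q=g(q)I-\beta E+O(r\|E\|).$$

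Since $S\succeq0$, its traceless part has norm at most $\operatorname{tr}S$. It follows that

$$\|E\|=O(g(q)),\qquad\operatorname{tr}S=kg(q)(1+O(r))=O(r^2).$$

The next step moves $Q$ by at most $\operatorname{tr}S$ and does not decrease $q$. By induction, these estimates hold from time $s_0$, when $q\le q_c-r$, until the first time $s_1$ with $q>q_c+r$. For small $r$, error $D$ is not reached before $s_1$.

*A potential function.* For a step $\alpha$ in this interval, put

$$B=kS/\operatorname{tr}S,\qquad b=\alpha\sqrt{k/\operatorname{tr}S},\qquad x=|b|^2.$$

Admissibility gives $bb^{\mathsf T}\preceq B$, so $x\le k$ and $b^{\mathsf T}Bb\ge x^2$. The next value of $B$ is $B'=B-\beta(bb^{\mathsf T}-xI/k)+O(r)$. Using $\operatorname{tr}B=k$,

$$\begin{aligned}\|B'\|_F^2-\|B\|_F^2&=-2\beta(b^{\mathsf T}Bb-x)+\beta^2(1-1/k)x^2+O(r)\\&\le2\beta(x-\kappa x^2)+O(r)\\&\le2\beta(1/\kappa-x)+O(r).\end{aligned}$$

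Since $\|B\|_F\le k$, summing over the interval gives $\sum x\le(s_1-s_0)(1/\kappa+O(r))+O(1)$.

Each step increases $q$ by $|\alpha|^2/k=(x/k)g(q)(1+O(r))$. Crossing $[q_c-r,q_c+r]$ therefore requires $\sum x\ge kJ(1-O(r))-O_r(1)$. Hence

$$T_{\rm opt}\ge\kappa kJ(1-O(r))-O_r(1).$$

Letting $\varepsilon\downarrow\varepsilon_c$ and then $r\downarrow0$ completes the proof. $\square$

**Remark B.1.** Isolated thresholds exist. Let $\Theta$ be uniform on the sphere of radius $\sqrt{k/(2\omega)}$ with probability $\omega$, and zero otherwise. Then $f'(0)=1/4$. Thresholding the observation by its norm shows that $f(1/4)\to1/2$ as $\omega\to0$.

For small $\omega$ and $\gamma$ near $1$, the function $p-\gamma f(p)$ therefore has a positive maximum on $[0,1/4]$, attained in the interior. The maximum is convex in $\gamma$, and the maximizer is unique wherever this convex function is differentiable. Multiply $\Theta$ by $\gamma^{1/4}$ for such a $\gamma$. For the rescaled prior, $p-f(p)$ has a unique maximizer $p_c$ on the rescaled interval. Then $\varepsilon_c=p_c-f(p_c)$ is an isolated threshold, with $q_c=f(p_c)$.
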